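# Online Learning with Feedback Graphs: How Often Must Exploration Change?

Claude

*Autonomous unpublished manuscript*

## Abstract

In online learning with a feedback graph, each action also reveals the losses of its neighbors. For large graphs and a short horizon $T$, Kocák and Carpentier (2023) described the minimax regret by a problem complexity $R^*$, and proposed an algorithm that rebuilds its exploration distribution in every round. We determine how much of this adaptivity is necessary. Our learners are unrestricted, except that they can play actions known to be useless only by sampling from at most $B$ adaptively chosen distributions. Let $T^{2/3}\le R\le T$. Up to logarithmic factors, the optimal worst-case regret over directed graphs with $R^*\le R$ is $R+(R^2T/B)^{1/3}$. Over undirected graphs it is $R+(R^2T/B^2)^{1/3}$ until $B$ reaches about $R^3/T^2$, and $R$ from then on. Attaining $R^*$ can therefore require $T^{1/3}$ distributions on directed graphs and $T^{1/7}$ on undirected graphs, and both exponents are tight. We also show that the algorithm of Kocák and Carpentier has linear regret on a directed graph with $R^*\le T^{2/3}$. Our algorithm restores their upper bound for directed graphs, with a single logarithmic factor.

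## 1. Introduction

We study a game of $T$ rounds with $N$ actions. An oblivious adversary fixes losses $\ell_{t,i}\in[0,1]$. In round $t$ the learner selects an action $i_t$, pays its loss, and sees the losses of the out-neighbors of $i_t$ in a known graph (Mannor and Shamir, 2011). Its regret is

$$R_T\triangleq\max_{i\in[N]}\mathbb E\Big[\sum_{t\in[T]}(\ell_{t,i_t}-\ell_{t,i})\Big].$$

A standard approach is to sample from $(1-\gamma)q_t+\gamma u_t$, where $q_t$ favors actions with small losses and the *exploration distribution* $u_t$ favors informative actions. Earlier work differs in how $u_t$ is chosen.

**Fixed exploration.** Exp3.G (Alon et al., 2015) uses one exploration distribution for the whole game. On graphs with all self-loops it achieves either $\sqrt{\alpha T}$ or $\delta^{1/3}T^{2/3}$ up to logarithmic factors, depending on its tuning. Here $\alpha$ is the independence number and $\delta$ is the dominating number. Chen et al. (2021) replaced $\delta$ by its fractional relaxation, and Eldowa et al. (2023) sharpened the logarithm in the first rate for undirected graphs.

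**Adaptive exploration.** Kocák and Carpentier (2023) showed that when $T<\alpha^3$ both rates can be far from optimal, and introduced the problem complexity $R^*$. Their algorithm, Exp3-EX, chooses $u_t$ afresh in each round by partitioning the actions and solving linear programs. In their Section 5.3 they state the belief that this exploration is essential, without a lower bound. Their examples, which are unions of stars, do not explain why it should have to change over time. He and Zhang (2022) also used adaptive exploration, to remove a logarithmic factor on weakly observable graphs of bounded degree.

**Limited adaptivity.** Batched bandits limit how often the entire policy can change (Perchet et al., 2016; Gao et al., 2019; Esfandiari et al., 2021). Switching costs charge for each change of action, and were recently characterized for all feedback graphs (Cesa-Bianchi et al., 2026). In the adversarial setting these restrictions are costly even for ordinary bandits, so they do not isolate the role of $u_t$. We leave exploitation fully adaptive and limit only the number of exploration distributions.

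### 1.1 Contribution

We find the exact polynomial trade-off between the regret and the number $B$ of exploration distributions. The table gives the worst case over graphs with $R^*\le R$, for $T^{2/3}\le R\le T$. All entries are tight up to logarithmic factors.

| | Regret with $B$ distributions | $B$ needed for regret $R$ | Largest such $B$ |
|---|---|---|---|
| Directed | $R+(R^2T/B)^{1/3}$ | $T/R$ | $T^{1/3}$ |
| Undirected | $R+(R^2T/B^2)^{1/3}$ below $B\approx R^3/T^2$, and $R$ above | $\min\{R^3/T^2,\sqrt{T/R}\}$ | $T^{1/7}$ |

The lower bounds (Section 3) are information-theoretic. In particular, they show that exponential weights with any fixed exploration distribution, or with none, can have regret about $T^{7/9}$ when $R^*\le T^{2/3}$. The matching upper bounds are in Section 4.

The direction of the edges changes the exponents here, although it affects the rate $\sqrt{\alpha T}$ by at most logarithmic factors. The polynomial number of distributions is also specific to adversarial losses: for i.i.d. losses, $O(\log T)$ distributions suffice on every graph (Section 5.3).

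Finally, we show that the upper bound of Kocák and Carpentier is false for Exp3-EX on directed graphs (Section 2.3). Our algorithm Exp3-CAP achieves $O(R^*\log(NT))$ on all graphs, so their characterization stands. Their stated bound is $O(R^*\log^{10}N)$.

## 2. Problem Setting

The graph $G=(V,E)$ has $N\ge2$ vertices and contains all self-loops. It is *undirected* if $E$ is symmetric. Playing $v$ reveals the losses of $N^{out}_v\triangleq\{i:(v,i)\in E\}$, and we set $N^{in}_i\triangleq\{v:(v,i)\in E\}$.

We assume $T\ge2$ and write $\Lambda\triangleq\lceil\log_2(2NT)\rceil$. For $x\in\mathbb R_+^V$, let $x(S)\triangleq\sum_{i\in S}x_i$ and $|x|\triangleq x(V)$. Inequalities between vectors are coordinatewise. When the learner samples from $p$, it observes action $i$ with probability $P_i\triangleq p(N_i^{in})$. The letters $C$ and $c_0$ denote positive universal constants.

### 2.1 Auxiliary Definitions and Statements

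A set $D$ *dominates* $J$ if $J\subseteq\bigcup_{v\in D}N_v^{out}$. Let $\delta^I(J)$ be the smallest size of a subset of $I$ that dominates $J$, and let $\delta\triangleq\delta^V(V)$.

**Definition 2.1** (Kocák and Carpentier, 2023). The problem complexity is $R^*\triangleq\max_{I\subseteq V}R^*_I$, where

$$R^*_I\triangleq\min_{J\subseteq I}\max\big\{\delta^I(J)^{1/2}T^{1/2},\ \delta^V(I\setminus J)^{1/3}T^{2/3}\big\}.$$

For a given $R$, put $a\triangleq R^2/T$ and $b\triangleq R^3/T^2$. Then $R^*\le R$ is equivalent to the following condition.

> **(D)** Every $I\subseteq V$ is dominated by some $D\cup D'$ with $D\subseteq I$, $|D|\le a$ and $|D'|\le b$.

If $R^*\le R\le T$, then $b\le a$, $a\ge1$ and $\delta\le2a$.

We will need a fractional consequence of (D). Define the edge mass and the *load* by

$$\langle x,x'\rangle_G\triangleq\sum_{(i,j)\in E}x_ix'_j,\qquad\lambda(x)\triangleq\max_{v\in V}x(N_v^{out}).$$

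**Lemma 2.2.** *If $R^*\le R$, then every $x\in\mathbb R_+^V$ satisfies*

$$|x|\le\langle x,x\rangle_G+a+b\big(2\lambda(x)+\Lambda\big).$$

The proof, in Appendix A, uses random sampling followed by deletion, as in Lemma 8 of Alon et al. (2015).

### 2.2 Exploration Budget

A lower bound needs a notion of exploration that does not depend on the form of the algorithm. We obtain one from actions whose only use is the information they give. The learner is told a set $H\subsetneq V$ of *probes*, whose loss is $1$ in every round. Let $A\triangleq V\setminus H$.

**Definition 2.3.** A learner with *budget* $B$ keeps a list of distributions on $V$, which is initially empty. Before any round it may append distributions, up to $B$ in total. In each round it either plays an action of its choice from $A$, or selects a list entry and plays a fresh sample from it. All of these decisions may be randomized and may depend on the entire past. We write $\mathcal R_B$ for the minimax regret of such learners, given $G$, $H$ and $T$.

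The learner thus controls when it explores, how much it explores, and when it computes a new distribution. If $B\ge|H|$ there is no restriction. The learners in our upper bounds only ever use the most recent list entry.

If $R^*<T^{2/3}$, condition (D) gives $\sqrt{\alpha T}\le R^*$. Exp3.G run on $A$ then has regret $O(\Lambda R^*)$ and never plays a probe. The budget therefore matters only when $R^*\ge T^{2/3}$.

### 2.3 Upper Bound by Kocák and Carpentier and a Counterexample

Theorem 4.4 of Kocák and Carpentier (2023) states that Exp3-EX has regret $O(R^*\log^{10}N)$ on every directed graph. Its proof groups actions by their out-degree, and then uses that degree as a lower bound on the number of in-neighbors. This step is valid for undirected graphs. For directed graphs the conclusion itself fails.

**Proposition 2.4.** *For every large $T$, there are a directed graph with $N=2T^2+3$ and $R^*\le T^{2/3}$, and a constant loss vector, on which Exp3-EX has regret at least $T/6$.*

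The proof is in Appendix A. None of our bounds relies on the theorems of that paper.

## 3. Lower Bound

Condition (D) allows the informative set $D'$ to depend on the promising set $I$. The next theorem shows that an adversary can force a learner to follow this dependence polynomially many times.

**Theorem 3.1.** *Let $T$ exceed a universal constant, let $T^{2/3}\le R\le T$, and let $B\ge1$ be an integer.*

*(i) If $B\le T/R$, there are a directed graph with $N\le T^3$ and $R^*\le R$, and a set of probes, such that*

$$\mathcal R_B\ge c_0\Big(\frac{R^2T}{B\ln T}\Big)^{1/3}.$$

*In this graph every action observes every probe.*

*(ii) If $B\le\min\{\sqrt{T/R},\,R^3/(16T^2)\}$, there are an undirected graph with $N\le T^3$ and $R^*\le R$, and a set of probes, such that*

$$\mathcal R_B\ge c_0\Big(\frac{R^2T}{B^2\ln T}\Big)^{1/3}.$$

*Proof idea.* The graph consists of many large independent parts, each observed by its own probe. Sparse random edges between the parts keep $R^*$ small. Time is divided into $16B$ phases. In each phase a random part becomes a candidate for containing the best action, and no cheap action outside that part observes it. In most phases the learner appends nothing, and its existing distributions rarely hit the right probe.

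In the directed graph, parts from early phases observe parts from later phases, which keeps $R^*$ small without helping the learner. In an undirected graph these edges would also work in the other direction, so they must be removed. This costs the extra factor of $B$.

The full proof is in Appendix B.

## 4. Algorithm

Two ingredients reduce the number of exploration distributions. The first is a distribution that works simultaneously for all weight vectors below a given vector of *caps*. The second is a version of exponential weights whose caps grow slowly.

### 4.1 Exploration Distribution

For a positive vector $c$, let $u[c]$ maximize $\sum_ic_i\ln u(N_i^{in})$ over distributions $u$ on $V$. This is a log-optimal portfolio problem (Cover, 1984).

**Lemma 4.1.** *Suppose that $R^*\le R$, $c\in[1/N,2]^V$, $0\le r\le2c$ and $\gamma\ge1/(8T)$. If a distribution $p$ satisfies $p\ge r/2+\gamma u[c]$, then*

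$$\sum_i\frac{r_i}{P_i}\le48\Lambda\Big(a+b\Lambda+\frac{b|c|}{\gamma}\Big).$$

We also use a distribution $u^0$ that maximizes $\min_iu^0(N_i^{in})$. This minimum is at least $1/\delta$.

### 4.2 Main Algorithm

Whenever the probability of an action exceeds its cap, Exp3-CAP doubles the cap and halves the weight. Each halving contributes a negative term to the regret bound, and these terms pay for restarts. Negative regret triggered by a new record also appears, for a different purpose, in Agarwal et al. (2017).

> **Algorithm 1: Exp3-CAP**
>
> **Input:** a budget $B\ge1$ and a number $R\ge\max\{R^*,(\delta T^2/B)^{1/3}\}$.
>
> Set $\gamma=\Lambda R/T$ and $\varepsilon=13\Lambda^2/B$.
>
> For epochs $k=0,\dots,\Lambda-1$, set $\eta_k=2^{-k}/R$, $w=\mathbf 1_A$, and $c=\bar c=(1/N,\dots,1/N)$. Writing $q$ for the current value of $w/|w|$, repeat:
>
> 1. While some $q_i>c_i$, double $c_i$ and halve $w_i$.
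> 2. If $|c|\ge1+12\Lambda$, end the epoch.
> 3. If $|c|\ge|\bar c|+\varepsilon$, set $\bar c=c$.
> 4. Play $i_t\sim p=(1-2\gamma)q+\gamma u[\bar c]+\gamma u^0$.
> 5. Set $\hat\ell_{t,i}=\ell_{t,i}\mathbb I\{i\in N^{out}_{i_t}\}/P_i$, and multiply each $w_i$ by $e^{-\eta_k\hat\ell_{t,i}}$.
>
> If $\varepsilon\ge1$, use $u^0$ in place of $u[\bar c]$. If $\gamma>1/4$, or once all epochs have ended, play a fixed action of $A$.

### 4.3 Main Upper Bound Theorems

**Theorem 4.2.** *On every directed graph, Exp3-CAP uses at most $B$ exploration distributions and has regret at most $400\Lambda R$. Consequently,*

$$\mathcal R_B\le400\Lambda\max\big\{R^*,(\delta T^2/B)^{1/3}\big\}.$$

*Proof idea.* Lemma 4.1 handles the mass of $q$ below $\bar c$. The remaining mass is at most $\varepsilon$ and is handled by $u^0$. Every completed epoch earns enough negative regret to pay for the next. The details are in Appendix C.

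For $R^*\le T$ and $B\ge2T/R^*$, the bound is $400\Lambda R^*$. On undirected graphs a much smaller budget suffices.

**Theorem 4.3.** *Let $G$ be undirected and $\max\{R^*,T^{2/3}\}\le R\le T$. For every $B\ge1$,*

$$\mathcal R_B\le C\Lambda^5\Big(R+\big(R^2T/B^2\big)^{1/3}\Big).$$

*If $B\ge33\Lambda^3R^3/T^2$, then $\mathcal R_B\le C\Lambda^2R$.*

*Proof idea.* By minimax duality it is enough to control the Bayesian regret. The learner changes its exploration only when it finds a poorly observed set of promising actions. We choose the exploration so that the law of the next such set has small load. Symmetry of the graph and the martingale property of the posterior imply that these sets have few edges between them, so Lemma 2.2 limits their number. Applying the lemma to the sets themselves gives the threshold $R^3/T^2$. Applying it to their conditional laws gives the dependence on $B^2$. The proof is in Appendix D.

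## 5. Discussion

Fix $T^{2/3}\le R\le T$ and consider graphs with $N\le T^3$ and $R^*\le R$. The ordinary bandit with $\lfloor a\rfloor$ actions is one of them, and it forces regret $c_0R$ with any budget (Auer et al., 2002, Theorem 5.1). Together with Theorems 3.1, 4.2 and 4.3 and the inequality $\delta\le2a$, this proves the table in Section 1.1.

### 5.1 Regime when $B$ is Small

With a constant budget, the worst-case regret is about $R^{2/3}T^{1/3}$. Its ratio to $R$ is largest at $R=T^{2/3}$, where it equals $T^{1/9}$. The lower bound also applies to the usual algorithms, which are not told the probes.

**Corollary 5.1.** *Consider exponential weights with uniform initial weights, importance-weighted loss estimates, and arbitrary adaptive learning and mixing rates. Suppose that its exploration distribution takes at most $B$ values along every run, where $B+1\le T^{1/3}$. For large $T$, there is a graph with $R^*\le T^{2/3}$ on which its regret is at least $c_0T^{7/9}(B\ln T)^{-1/3}$.*

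*Proof.* Use Theorem 3.1(i) with budget $B+1$ and $R=T^{2/3}$. Every probe is observed in every round, so all probes have the same estimates and the same weight. The algorithm is therefore a learner with budget $B+1$, the additional list entry being the uniform distribution on $H$. ∎

This proves the belief of Kocák and Carpentier that their exploration cannot be dropped. It also shows that the exploration must be recomputed about $T^{1/3}$ times.

### 5.2 Regime when $B$ is Large

On directed graphs the regret decreases gradually until $B\approx T/R$. Undirected graphs behave differently, as the following examples show. We omit logarithmic factors.

**Example 1.** For $R=T^{2/3}$, directed graphs require $T^{1/3}$ distributions. On every undirected graph of the same complexity, polylogarithmically many suffice.

**Example 2.** For $T^{2/3}<R<T^{5/7}$, the undirected trade-off has a jump. As $B$ crosses a polylogarithmic window around $R^3/T^2$, the regret falls from $T^{5/3}R^{-4/3}$ to $R$. The required budget is largest at $R=T^{5/7}$, where it equals $T^{1/7}$.

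### 5.3 Stochastic Losses

The definition of $R^*$ was motivated by stochastic problems. Such problems do not exhibit the trade-off.

**Proposition 5.2.** *If the loss vectors are i.i.d. and $R^*\le R\le T$, then a budget of $\log_2T$ suffices for regret $C\Lambda R$ on every directed graph.*

The proof is in Appendix E.

Our results have three limitations. The trade-offs are tight over classes of graphs, and not for each graph separately. Exp3-CAP needs an upper bound on $R^*$ as input. The learner in Theorem 4.3 is obtained by duality, and we do not know an efficient one.

## A. Proofs for Section 2

### A.1 Proof of Lemma 2.2

Draw independent variables $X_i\sim\mathrm{Poisson}(x_i)$. Let $I$ consist of the vertices $i$ for which $X_i=1$ and $X_j=0$ for every other $j\in N_i^{in}$. The set $I$ is independent, and

$$\mathbb E|I|=\sum_ix_ie^{-x(N_i^{in})}\ge|x|-\langle x,x\rangle_G.$$

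Apply (D) to $I$. A vertex of $D\subseteq I$ dominates no other vertex of $I$, so $|I|\le a+b\lambda(X)$. Finally,

$$\mathbb E\lambda(X)\le\ln\sum_v\mathbb Ee^{X(N_v^{out})}\le\ln N+(e-1)\lambda(x).\qquad∎$$

### A.2 Proof of Proposition 2.4

We use the notation of Section 4 of Kocák and Carpentier (2023). Exp3-EX groups actions into cells $I_{t,k,l}$, first by dyadic weight and then by dyadic out-degree within the weight class. Actions of weight at most $2^{-K}$, where $K=\lceil5\log_2N\rceil$, form a residual cell.

For each non-residual cell $I$, it computes sets $\bar D,\bar D'$. By their Corollary 4.2, these satisfy

$$|\bar D|\le\delta^I(I)\log N,\qquad|\bar D'|^{1/3}T^{2/3}\le C(\log N)^{9/2}R_I^*.$$

The exploration mixes the uniform distribution on $V$ with the uniform distributions on the sets $\bar D'$. Empty sets $\bar D'$ are omitted from the mixture. The mixing rate is at most $1/2$, and the learning rate is the smallest value of $\min\{(|\bar D|T)^{-1/2},|\bar D'|^{-1/3}T^{-2/3}\}$ seen so far.

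Let $V=\{h\}\cup X\cup Y$ with $|X|=T^2$ and $|Y|=T^2+2$. Apart from the self-loops, $h$ observes every action and every action observes all of $Y$. Since $\delta=1$, we have $R^*\le T^{2/3}$. The loss is $1$ on $X$ and $0$ elsewhere.

Let $I$ be the set of all actions other than the members of $X$ played so far. We show by induction that, until $h$ is played, $I$ is the only non-residual cell.

All members of $I$ have estimated loss zero, so they share a weight in $[1/N,2/N]$. Each has at least $|Y|>N/2$ out-neighbors in $I$, so they lie in one cell. As $h\in I$, we have $\delta^I(I)=1$ and $R_I^*\le\sqrt T$. For large $T$, the displayed bounds force $\bar D'=\emptyset$ and a learning rate of at least $1/T$.

The exploration is therefore uniform, and every action is played with probability at most $2/N$. When a new $x\in X$ is played, its observation probability is at most $4/N$, so its loss estimate is at least $T^2/2$. From then on its weight is at most $e^{-T/2}\le2^{-K}$. This completes the induction.

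The probability that $h$ is ever played is at most $2T/N\le1/T$. Until then, each round selects $X$ with probability at least $(T^2-T)/(2N)\ge1/5$. The regret is at least $(1-1/T)T/5\ge T/6$. ∎

## B. Lower Bound Proofs

Let $k\ge1$ be an integer, to be chosen in Step 5. Set

$$M=16B,\qquad m=8Bk,\qquad n=T^2,\qquad s=\lceil9k\ln T\rceil,$$

and assume that $kM^2\le T$.

**Step 1: Construction of the graphs.** The set $A$ consists of $Mm\le T/2$ ordered *parts* of size $n$. They are grouped into $M$ consecutive *blocks* of $m$ parts. Each part $j$ has a probe $h_j$, so $N\le T^3$.

Join each pair of vertices from different parts independently with probability $1/k$. We need two properties.

- **(P1)** Every vertex has at most $2n/k$ neighbors in each other part.
- **(P2)** There is an edge between any two sets of size $s$ such that no part meets both.

By Chernoff's bound and a union bound, (P1) fails with probability at most $T^4e^{-T/3}$. Property (P2) fails with probability at most $T^{6s}e^{-s^2/k}\le T^{-3s}$. For large $T$ we can therefore fix an outcome with both properties. We turn it into two graphs, each with all self-loops.

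- In the *directed graph*, every edge is oriented from the earlier part to the later part. Probe $h_j$ observes part $j$, and every action observes all probes.
- In the *undirected graph*, edges between different blocks are deleted. Probe $h_j$ is adjacent to part $j$, and the probes form a clique.

**Step 2: Bound on the problem complexity.** Consider the directed graph and a set $I$. If $I$ contains a probe, that probe dominates $I\cap H$. Scan $I\cap A$ part by part, selecting each vertex that is not dominated by those already selected. Stop as soon as $s$ vertices have been selected. If this never happens, all of $I\cap A$ is dominated.

Otherwise, let $j$ be the part of the last selected vertex. The vertices of $I$ in earlier parts are dominated, and $h_j$ dominates part $j$. By (P2), fewer than $s$ vertices in later parts remain undominated, and we select them too. Thus $I$ is dominated by $D\cup D'$ with $D\subseteq I$ and

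$$|D|\le2s,\qquad|D'|\le1.\tag{1}$$

In the undirected graph, running the same procedure in each block gives

$$|D|\le2sM,\qquad|D'|\le M.\tag{2}$$

**Step 3: Construction of difficult problems.** Steps 3 and 4 apply to both graphs. Fix a learner with budget $B$, and let $\mathcal R$ be its worst-case regret.

Use $M$ phases of length $\tau=\lfloor T/M\rfloor$. In any leftover rounds, all losses are $1$. Independently for each $r\in[M]$, draw a part $j_r$ uniformly from block $r$. Under the law $\mathbb P_0$, the losses in phase $r$ are as follows.

- Actions in part $j_r$ have independent Bernoulli$(1/2)$ losses.
- Actions in blocks after $r$ have loss $1/2$.
- All other actions have loss $1$. We call these actions *costly*.

Let $O_r$ be the number of costly plays in phase $r$. An action of part $j_M$ has mean loss $1/2$ in every phase, so $\sum_r\mathbb E_0O_r\le2\mathcal R$.

Fewer than $M/2$ phases have $\mathbb E_0O_r>4\mathcal R/M$. Since the list has at most $B$ entries, fewer than $M/2$ phases contain an append with probability above $1/8$. Fix a phase $r$ of neither kind.

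We declare phase $r$ *spoiled* at its start if some distribution $u$ appended in an earlier phase has $u(h_{j_r})>u(H)/k$. Otherwise it becomes spoiled at the first append during the phase, if there is one. Each $u$ has at most $k$ probes with such a large probability, and the earlier list is independent of $j_r$. Hence

$$\mathbb P_0(\text{phase }r\text{ is spoiled})\le Bk/m+1/8=1/4.$$

Put $\rho=(kT^2/M)^{1/3}$ and $\Delta=M\rho/(4T)$. The assumption $kM^2\le T$ gives $\Delta\le1/4$. For $i\in[n]$, define $\mathbb P_i$ by making two changes to $\mathbb P_0$. During phase $r$, the $i$-th action of part $j_r$ has Bernoulli$(1/2-\Delta)$ losses. After phase $r$, all losses are $1$.

Let $\mathcal E_i$ be the event that phase $r$ is never spoiled and that this action is played at most $\tau/2$ times during it. Before phase $r$, no action has a smaller mean loss than this one. Therefore

$$\mathcal R\ge\tfrac12\Delta\tau\,\mathbb P_i(\mathcal E_i).\tag{3}$$

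At most one action is played more than $\tau/2$ times in the phase, so $\frac1n\sum_i\mathbb P_0(\mathcal E_i)\ge\frac34-\frac1n$.

**Step 4: Information bound.** Consider the transcript consisting of $j_1,\dots,j_r$ and the learner's decisions and observations, stopped when phase $r$ is spoiled or ends. It determines $\mathcal E_i$. Let $Z_i$ be the number of rounds of phase $r$ in this transcript in which the $i$-th action of part $j_r$ is observed.

A play that is not costly observes at most one action of part $j_r$. By (P1), a costly play in $A$ observes at most $2n/k$ of them. Among the probes, only $h_{j_r}$ observes that part. As long as the phase is unspoiled, the conditional probability of playing $h_{j_r}$ is at most $1/k$ times that of playing a probe. It follows that

$$\frac1n\sum_i\mathbb E_0Z_i\le\frac\tau n+\frac2k\mathbb E_0O_r\le\frac1T+\frac{8\mathcal R}{kM}.$$

By the chain rule, the divergence of the transcript law under $\mathbb P_0$ from its law under $\mathbb P_i$ is

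$$-\tfrac12\ln(1-4\Delta^2)\,\mathbb E_0Z_i\le4\Delta^2\,\mathbb E_0Z_i.$$

Pinsker's and Jensen's inequalities give

$$\frac1n\sum_i\mathbb P_i(\mathcal E_i)\ge\frac34-\frac1n-\sqrt{2\Delta^2\Big(\frac1T+\frac{8\mathcal R}{kM}\Big)}\ge\frac34-\frac1n-\sqrt{\frac1{8T}+\frac{\mathcal R}\rho}.$$

If $\mathcal R\le\rho/32$ and $T\ge16$, the right-hand side exceeds $1/2$. Then (3) and $\tau\ge T/(2M)$ give $\mathcal R>\Delta\tau/4\ge\rho/32$, a contradiction. We conclude that

$$\mathcal R_B\ge\frac1{32}\Big(\frac{kT^2}{16B}\Big)^{1/3}.\tag{4}$$

**Step 5: Choice of $k$.** Note that $2s\le20k\ln T$.

For part (i), take $k=\lfloor a/(20\ln T)\rfloor$. For large $T$ it is positive, because $a\ge T^{1/3}$. By (1) and $b\ge1$, condition (D) holds.

For part (ii), take $k=\lfloor a/(20M\ln T)\rfloor$. For large $T$ it is positive, because $B\le\sqrt{T/R}$ gives $a/M\ge T^{1/6}/16$. By (2) and $M\le b$, condition (D) holds.

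In both cases $B\le T/R$, so $aB^2\le T$. This implies $kM^2\le T$ for large $T$. Substituting $k$ into (4) proves Theorem 3.1. ∎

## C. Proofs of Lemma 4.1 and Theorem 4.2

### C.1 Proof of Lemma 4.1

Write $u=u[c]$. The derivative of the objective in the direction of any vertex $v$ is nonpositive, which gives

$$\sum_{i\in N_v^{out}}\frac{c_i}{u(N_i^{in})}\le|c|.\tag{5}$$

Taking $v=i$ shows that $P_i\ge\gamma c_i/|c|\ge1/(16N^2T)$. Thus at most $3\Lambda$ of the sets $S_\theta=\{i:\theta/2<P_i\le\theta\}$, with $\theta$ a power of two, are nonempty.

Fix $\theta$ and let $x=r\mathbf 1_{S_\theta}/(4\theta)$. For $i\in S_\theta$ we have $x(N_i^{in})\le2P_i/(4\theta)\le1/2$, so $\langle x,x\rangle_G\le|x|/2$. Also $x_i\le c_i/(2\gamma u(N_i^{in}))$, so (5) gives $\lambda(x)\le|c|/(2\gamma)$. By Lemma 2.2,

$$\sum_{i\in S_\theta}\frac{r_i}{P_i}\le8|x|\le16\Big(a+b\Lambda+\frac{b|c|}\gamma\Big).$$

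Summing over $\theta$ proves the lemma. ∎

### C.2 Proof of Theorem 4.2

If $\gamma>1/4$, then $T<4\Lambda R$ and there is nothing to prove. Assume that $\gamma\le1/4$. A cap is doubled only when it is below $1$, so line 1 terminates and all caps stay below $2$.

**Number of distributions.** If $\varepsilon\ge1$, only $u^0$ is used. Otherwise the list entries are the distributions $(u[\bar c]+u^0)/2$. Each epoch has at most $1+12\Lambda/\varepsilon\le13\Lambda/\varepsilon$ values of $\bar c$, so the total is at most $13\Lambda^2/\varepsilon=B$.

**Variance.** We have $b/\gamma=a/\Lambda$, $b\Lambda\le a$ and $\delta/B\le b$. Hence $\varepsilon\delta/\gamma\le13\Lambda a$. Moreover, $P_i\ge\gamma/\delta$ for all $i$. If $\varepsilon\ge1$, these facts give $\sum_iq_i/P_i\le13\Lambda a$.

Suppose that $\varepsilon<1$. At line 4 we have $q\le c$, $\bar c\le c$, $|c|-|\bar c|<\varepsilon$ and $|\bar c|\le13\Lambda$. Put $r=\min\{q,\bar c\}$, so that $|q-r|\le\varepsilon$. Lemma 4.1 gives

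$$\sum_i\frac{q_i}{P_i}\le48\Lambda\cdot15a+\frac{\varepsilon\delta}\gamma\le733\Lambda a.\tag{6}$$

**One epoch.** A step of line 1 increases $|c|$ by the old value of $c_i$. It multiplies $|w|$ by $1-q_i/2\le e^{-c_i/2}$. Line 5 increases $\ln|w|$ by at most

$$-\eta_k\sum_jq_j\hat\ell_{t,j}+\frac{\eta_k^2}2\sum_jq_j\hat\ell_{t,j}^2.$$

At the start of the epoch, $|w|\le N$. At its end, every $i\in A$ satisfies

$$w_i=\frac{e^{-\eta_k\sum_t\hat\ell_{t,i}}}{Nc_i}\ge\frac{e^{-\eta_k\sum_t\hat\ell_{t,i}}}{2N},$$

where the sums run over the rounds of the epoch. Since $\ln(2N^2)\le2\Lambda$, we obtain

$$\sum_t\Big(\sum_jq_{t,j}\hat\ell_{t,j}-\hat\ell_{t,i}\Big)\le\frac{2\Lambda-(|c|-1)/2}{\eta_k}+\frac{\eta_k}2\sum_t\sum_jq_{t,j}\hat\ell_{t,j}^2.\tag{7}$$

**Summing over epochs.** The first term on the right of (7) is always at most $2\Lambda R\,2^k$. If the epoch ends at line 2, it is at most $-2\Lambda R\,2^{k+1}$. These terms therefore sum to at most $2\Lambda R$. If all epochs end, they sum to at most $-2\Lambda R\,2^\Lambda\le-T$, which also pays for all remaining rounds.

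Whether a round belongs to an epoch is determined before it is played. The estimates are conditionally unbiased, with conditional second moments at most $1/P_j$. A best action can be found in $A$. Taking expectations and using (6) and $\eta_k\le1/R$, we get

$$R_T\le2\gamma T+2\Lambda R+\frac{733\Lambda aT}{2R}\le400\Lambda R.\qquad∎$$

## D. Proof of Theorem 4.3

Write $N_i$ for the neighborhood of $i$, which includes $i$. Here $1\le b\le a$. We will prove the following statement.

**Proposition D.1.** *For every $\bar R\in[R,T]$, a budget of $\Lambda M$ suffices for regret $C\Lambda^2\bar R$, where*

$$M=1+\Big\lfloor\min\Big\{32\Lambda^2b,\ 32\Lambda^2+20\Lambda^{5/2}\big(R^2T/\bar R^3\big)^{1/2}\Big\}\Big\rfloor.$$

We first deduce the theorem. Taking $\bar R=R$ gives its second claim. If $B\ge66\Lambda^3$, take

$$\bar R=\max\big\{R,\ (1600\Lambda^7R^2T/B^2)^{1/3}\big\}.$$

Then $\Lambda M\le33\Lambda^3+B/2\le B$, which gives the first claim. (If $\bar R>T$, the claim is trivial.) If $B<66\Lambda^3$, the first claim follows from Theorem 4.2 and $\delta\le2a$.

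### D.1 The Bayesian Learner

It is enough to treat binary losses, because the learner can replace each observed loss by an independent Bernoulli variable with that mean. There are finitely many binary loss sequences, and learners with a given budget are closed under mixtures. By the minimax theorem, it suffices to bound the Bayesian regret for every prior. This reduction follows Bubeck et al. (2015).

Fix a prior. Let $i^*\in A$ be the best action in hindsight, with ties broken by index. Let $q$ denote its current posterior given the learner's observations and coins. Set

$$\bar a=\bar R^2/T,\qquad\gamma=\bar R/(6T),\qquad m=\lceil32\Lambda^2b\rceil.$$

The learner runs at most $\Lambda$ *epochs*. Each starts with $c=(1/N,\dots,1/N)$ and is complete after $M$ *windows*. If all epochs are completed, the learner plays a fixed action of $A$ for the remaining rounds.

**Within a window.** The caps $c$ and a positive vector $y$ with $|y|\le m$ are fixed during a window. Before each round, let

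$$U=\{i:q_i>2c_i,\ y(N_i)<1\}.$$

Choose a distribution $z$ on $A$ that minimizes

$$F=\sum_{i\in U}\frac{q_i}{\pi_i},\qquad\text{where }\pi_i=\tfrac12q(N_i)+\gamma z(N_i).$$

If $F\le16\Lambda^2\bar a$, play from

$$p=(1-3\gamma)q+\gamma z+\gamma u[c]+\gamma y/|y|.$$

Otherwise, raise an *alarm* and close the window without playing. Since $q$ and $z$ are supported on $A$, each window needs only one list entry, namely $(u[c]+y/|y|)/2$. The budget is therefore at most $\Lambda M$.

**At an alarm.** For $i\in U$ we have $1/N<\pi_i\le1$, so these values occupy at most $\Lambda$ dyadic ranges. Choose a power of two $\theta$, called the *scale* of the alarm, such that the set $S=\{i\in U:\theta/2<\pi_i\le\theta\}$ contributes at least $F/\Lambda$ to $F$. Then

$$q(S)\ge\frac{\theta F}{2\Lambda}\ge8\Lambda\bar a\theta.$$

The optimality of $z$ gives, for every $v\in A$,

$$\sum_{i\in U\cap N_v}\frac{q_i}{\pi_i^2}\le\sum_{i\in U}\frac{q_iz(N_i)}{\pi_i^2}\le\frac F\gamma.$$

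In particular, $q(S\cap N_v)\le\theta^2F/\gamma$. Hence the distribution $\mu=q\mathbf 1_S/q(S)$ satisfies

$$\mu\le\frac{q\mathbf 1_S}{8\Lambda\bar a\theta},\qquad q(N_i)\le2\theta\ \ (i\in S),\qquad\mu(N_v)\le\frac{2\Lambda\theta}\gamma\ \ (v\in A).\tag{8}$$

The learner now sets $c_i=q_i$ for $i\in S$. Each of these caps more than doubles and remains at most $1$. Thus an action belongs to at most $\Lambda$ alarm sets per epoch. If a window does not end in an alarm, we put $\mu=0$ and $S=\emptyset$.

**Choice of $y$.** At the start of a window, let $\bar\mu[y]$ be the conditional expectation of $\mu$ if the window were run with $y$. This vector has mass at most $1$ and is supported on $\{i:y(N_i)<1\}$.

We use the multiplicative update of online set cover (Alon et al., 2009). Starting from $y^1=(1/N,\dots,1/N)$, define

$$y_v^{j+1}=y_v^j\big(1+\bar\mu[y^j](N_v)\big),\qquad j\in[m].$$

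The total mass increases by $\sum_i\bar\mu[y^j]_i\,y^j(N_i)\le1$, so $|y^j|\le j$. A coordinate grows only when it is below $1$, so it never exceeds $2$. Using $1+x\ge2^x$ on $[0,1]$, we get

$$\sum_{j\in[m]}\bar\mu[y^j](N_v)\le\log_2(2N)\le\Lambda.$$

The learner draws $j$ uniformly from $[m]$ and runs the window with $y^j$. Given the history before this draw,

$$\mathbb E\,\mu(N_v)\le\Lambda/m\qquad\text{for all }v\in V.\tag{9}$$

### D.2 Counting the Alarms

**Lemma D.2.** *Given any history at its start, an epoch is completed with probability at most $1/2$.*

*Proof.* Condition on that history, denoted $\mathcal F_0$, and suppose that the claim fails. For $w\in[M]$, let $\mathcal F_w$ be the history when window $w$ closes, or the final history if the game ends first. Let $q^w$ be the posterior given $\mathcal F_w$.

The expected number of alarms exceeds $M/2$. For some scale $\theta$, the expected number $\sigma$ of alarms of that scale therefore satisfies

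$$\sigma\ge M/(2\Lambda).\tag{10}$$

Let $\mu^w$ and $S_w$ be the distribution and the set produced by window $w$ if it ends in an alarm of scale $\theta$. Otherwise let them be zero and empty. Then $\mathbb E\sum_w|\mu^w|=\sigma$.

For $k\le w'$, we have

$$\mathbb E\big[q_i^{w'}\mathbb I\{i\in S_{w'}\}\mid\mathcal F_k\big]=\mathbb P(i^*=i,\ i\in S_{w'}\mid\mathcal F_k).$$

Each action lies in at most $\Lambda$ of the sets. The first inequality in (8) thus gives

$$\mathbb E\Big[\sum_{w'\ge w}\mu^{w'}\,\Big|\,\mathcal F_k\Big]\le\frac{q^k}{8\bar a\theta}\qquad\text{for }k\le w.\tag{11}$$

We apply Lemma 2.2 to two random vectors.

**The realized sets.** Let $\nu=\sum_w\mu^w$. We use the symmetry of $G$, then (11) with $k=w$, and then the second inequality in (8):

$$\mathbb E\langle\nu,\nu\rangle_G\le2\sum_w\mathbb E\Big\langle\mu^w,\sum_{w'\ge w}\mu^{w'}\Big\rangle_G\le\frac1{4\bar a\theta}\sum_w\mathbb E\langle\mu^w,q^w\rangle_G\le\frac\sigma{2\bar a}.$$

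Since $\mu^w(N_v)\in[0,1]$, inequality (9) implies $\mathbb E[e^{\mu^w(N_v)}\mid\mathcal F_{w-1}]\le e^{2\Lambda/m}$. Hence

$$\mathbb E\lambda(\nu)\le\ln\sum_v\mathbb Ee^{\nu(N_v)}\le\Lambda+2M\Lambda/m.$$

Apply Lemma 2.2 to $\bar a\nu$, take expectations, and divide by $\bar a$. This gives

$$\frac\sigma2\le\frac{a+b\Lambda}{\bar a}+2b\Lambda+\frac{4bM\Lambda}m\le2\Lambda+2b\Lambda+\frac\sigma4,$$

where the last step uses $b\le a\le\bar a$, the definition of $m$, and (10). Thus $\sigma\le16b\Lambda$, and

$$M\le32\Lambda^2b.\tag{12}$$

**Their conditional laws.** Let $\bar\mu^w=\mathbb E[\mu^w\mid\mathcal F_{w-1}]$ and $\bar\nu=\sum_w\bar\mu^w$. Then $\mathbb E|\bar\nu|=\sigma$, and (9) gives $\lambda(\bar\nu)\le M\Lambda/m$. By symmetry and (11) with $k=w-1$,

$$\mathbb E\langle\bar\nu,\bar\nu\rangle_G\le\frac1{4\bar a\theta}\sum_w\mathbb E\langle\bar\mu^w,q^{w-1}\rangle_G=\frac1{4\bar a\theta}\sum_w\mathbb E\langle\mu^w,q^{w-1}\rangle_G.$$

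Put $d^w=(q^{w-1}-2q^w)_+$, which is supported on $A$. Since $q^{w-1}\le2q^w+d^w$, the last two inequalities in (8) yield

$$\langle\mu^w,q^{w-1}\rangle_G\le4\theta|\mu^w|+\frac{2\Lambda\theta}\gamma|d^w|.$$

For $x,x'\ge0$ we have $x-2x'\le2(\sqrt x-\sqrt{x'})^2$, because the difference between the two sides is $(\sqrt x-2\sqrt{x'})^2$. The squared Hellinger distance is at most the KL divergence, so

$$\sum_w\mathbb E|d^w|\le2\sum_w\mathbb E\,\mathrm{KL}(q^w\|q^{w-1})\le2\ln N\le2\Lambda.$$

The middle inequality holds because the expected divergences sum to the expected decrease in the entropy of the posterior. Combining these bounds gives

$$\mathbb E\langle\bar\nu,\bar\nu\rangle_G\le\frac{\sigma+\Lambda^2/\gamma}{\bar a}.$$

Apply Lemma 2.2 to $\kappa\bar\nu$, where $\kappa=\bar a\sigma/\big(2(\sigma+\Lambda^2/\gamma)\big)$, and take expectations. We obtain

$$\frac{\kappa\sigma}2\le a+b\Lambda+\frac{2\kappa bM\Lambda}m\le2\Lambda a+\frac{\kappa\sigma}4.$$

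So $\kappa\sigma\le8\Lambda a$. Substituting $\kappa$ and using $a\le\bar a$ gives

$$\sigma^2\le16\Lambda\sigma+96\Lambda^3R^2T/\bar R^3.$$

Hence $\sigma\le16\Lambda+10\Lambda^{3/2}(R^2T/\bar R^3)^{1/2}$, and by (10),

$$M\le32\Lambda^2+20\Lambda^{5/2}\big(R^2T/\bar R^3\big)^{1/2}.\tag{13}$$

Together, (12) and (13) contradict the definition of $M$. ∎

### D.3 Bounding the Regret

By Lemma D.2, all epochs are completed with probability at most $2^{-\Lambda}\le1/T$. The rounds after the last epoch therefore contribute at most $1$ to the regret. In what follows, sums over $t$ run over the rounds played inside windows.

Let $V_t=\sum_iq_i/P_i$. We bound it on three groups of actions.

- For actions with $q_i\le2c_i$, apply Lemma 4.1.
- Actions with $y(N_i)\ge1$ have $P_i\ge\gamma/m$.
- The remaining actions lie in $U$ and have $P_i\ge\pi_i$.

This gives

$$V_t\le48\Lambda\Big(a+b\Lambda+\frac{b|c|}\gamma\Big)+\frac m\gamma+16\Lambda^2\bar a.$$

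At all times, $|c|\le1+\sum q(S)$, where the sum runs over all alarms of the game. The expectation of this sum is the expected number of alarm sets containing $i^*$, which is at most $\Lambda^2$. Since $b/\gamma\le6\bar a$, we get

$$\mathbb E\sum_tV_t\le C\Lambda^3\bar aT.$$

We finish with the information argument of Russo and Van Roy (2016), which Tossou et al. (2017) applied to feedback graphs. Given the history before round $t$, define, for $q_i>0$,

$$g_{t,i}=\mathbb E[\ell_{t,i}]-\mathbb E[\ell_{t,i}\mid i^*=i].$$

The conditional regret in this round is at most $3\gamma+\sum_iq_ig_{t,i}$. By data processing and Pinsker's inequality, the information gained about $i^*$ in this round is at least

$$\sum_vp_v\sum_{i\in N_v}2q_ig_{t,i}^2=2\sum_iq_iP_ig_{t,i}^2.$$

The total expected information is at most $\ln N$. By the Cauchy–Schwarz inequality, the Bayesian regret is at most

$$1+3\gamma T+\sqrt{\tfrac12\ln N\cdot\mathbb E\sum_tV_t}\le C\Lambda^2\bar R.$$

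This proves Proposition D.1 and Theorem 4.3. ∎

## E. Proof of Proposition 5.2

Start with $I=A$, and run one stage for each $\Delta\in\{1/2,1/4,\dots\}$ with $\Delta\ge R/T$. There are at most $\log_2T$ stages.

In a stage, take $D,D'$ from (D), and let $n=\lceil C\Lambda/\Delta^2\rceil$. Play each action of $D$ exactly $n$ times. If $D'$ is nonempty, append the uniform distribution on $D'$ and sample from it until every member has appeared $n$ times. Since $n\ge\ln N$, Chernoff's bound shows that this takes $O(n|D'|)$ rounds in expectation.

Estimate each action of $I$ from its first $n$ observations in the stage. Remove the actions whose estimate exceeds the smallest one by more than $\Delta$. After the last stage, commit to any remaining action.

By Hoeffding's inequality, with probability at least $1-1/T$ every estimate is within $\Delta/2$ of its mean. On this event the best action always remains, and the actions remaining after a stage have gaps at most $2\Delta$. A stage therefore costs $O(\Lambda(a/\Delta+b/\Delta^2))$. These costs sum to $O(\Lambda R)$, and the final commitment costs $O(R)$. ∎
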